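# Robust Learning Based Control of Mobile Robots at a Euclidean Torque Limit: A Three-Motor Threshold for Deterministic Sampled Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract**—A robot that knows its input matrix can follow every velocity command that its motors can execute. This paper asks whether a robot that must learn the matrix can do the same, with no torque in reserve. The matrix is constant and of full rank, the torque vector is limited in Euclidean norm, disturbances are measurable, and the controller is deterministic and uses exact samples. For a planar robot, the velocity error can be kept bounded if and only if there are at most three motors. For square plants with $m$ inputs and singular values in a fixed nondegenerate interval, the optimal worst-case error is $m^{3/2}$ sampling periods, within a factor $O(\sqrt{\log 2m})$. With a torque reserve $\varepsilon$ between $\log(2m)/m$ and $1/2$, its exact order is $m/\sqrt\varepsilon$. As an application, two- and three-motor robots reach a distributed formation behind a persistently moving leader, given bounds on their gains, an arbitrarily small kinematic slack and decreasing sampling periods.

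**Index Terms**—Formation control, Mobile robot, Learning process, Torque limit, Actuator redundancy, Minimax error.

## I. Introduction

Formation controllers for mobile robots usually have two loops. The kinematic loop produces a velocity command, and the dynamic loop produces the torques that realize it. The dynamic loop must cope with an unknown model, disturbances and limited motors at once.

Xu et al. [1] treat these issues with a distributed estimator, a shunting neuron that removes speed jumps, and a sliding mode law whose gains are learned online. Motor limits motivate their design, but its analysis imposes no torque bound. The law also divides by the learned gains, which a disturbance can drive to zero (Remark 1). Their work raises a basic question: if a command is physically feasible, can it be followed without a model, or must some torque be reserved for learning?

Unknown input matrices have been handled by Nussbaum gains [2], unmixing sets [3], extremum seeking [4], and identification under excitation [5]. These methods do not operate under a prescribed input limit. Ornik et al. [6] respect such a limit and learn by small probing inputs, with guarantees based on Lipschitz bounds for the dynamics. Ni et al. [7] treat saturation for plants that are bounded-input bounded-state stable, which an integrator is not.

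The closest work learns from mistakes, following the perceptron [8] and Yakubovich's recursive inequalities [9]. Ho et al. [10] combine a robust controller with the chasing of models consistent with the data. Their mistake bounds need a positive robustness margin and diverge as it vanishes. Ho [11] finds an exact minimax value for a scalar plant with a known input gain and an unrestricted input. To our knowledge, the case of an unknown input matrix and zero reserve has not been settled. In this case the disturbance can cancel any input, so an error, once incurred, may never be recovered.

The contributions are as follows. All concern constant input matrices, a Euclidean torque limit and deterministic sampled controllers.

1. A planar robot can keep its velocity error bounded with no model and no reserve if and only if it has at most three motors (Corollary 1). The three-motor proof uses an incidence theorem developed for Heilbronn's triangle problem [12]. With four motors, every controller has an unbounded trajectory.

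2. For square plants with singular values in a fixed interval $[1,\kappa]$, $\kappa>1$, the minimax error is determined for every reserve in $[0,1/2]$, up to logarithmic factors in the dimension (Theorems 1 and 4).

3. The controllers are inserted in the architecture of [1]. Under Assumptions 1–3 and with decreasing sampling periods, they achieve formation within torque and velocity limits (Theorem 3).

The zero-reserve controllers establish what is achievable. No claim is made about their computational cost.

Section II states the problem, and Section III designs and analyzes the protocol. Section IV proves the lower bounds, and Section V concludes.

## II. Preliminaries and Problem Statement

### A. Notation and Algebraic Graph Theory

The Euclidean and Frobenius norms are written $|\cdot|$, the operator norm is $\|\cdot\|$, and $\mathbb B$ is the closed unit ball. The positive constants $c,C$ may change between lines.

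The followers communicate over a graph with adjacency weights $a_{ij}\in\{0,1\}$ and Laplacian $L$. Put $a_{ir}=1$ if follower $i$ observes the leader, and $a_{ir}=0$ otherwise.

**Assumption 1.** The graph is undirected and connected, and some $a_{ir}$ equals $1$.

Then $H=L+\operatorname{diag}(a_{ir})$ is positive definite. For estimates $\chi_{ir}$ of a leader variable $\chi_r$, define
$$e_i(\chi)=\sum_j a_{ij}(\chi_{ir}-\chi_{jr})+a_{ir}(\chi_{ir}-\chi_r).$$
The vector $e(\chi)$ is $H$ times the vector of estimation errors.

We use the following theorem of Cohen, Pohoata and Zakharov.

**Lemma 1** [12]**.** For every $\alpha<2/3$ there is $C_\alpha$ with the following property. Given $n\ge2$ points $q_i\in[0,1]^2$ and lines $L_i\ni q_i$, there are $i\ne j$ with $\operatorname{dist}(q_i,L_j)\le C_\alpha n^{-\alpha}$.

### B. Problem Formulation

Robot $i$ has posture $P_i=(x_i,y_i,\theta_i)\in\mathbb R^3$, velocity $z_i=(\upsilon_i,\omega_i)$ and $p$ motors:
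$$\dot P_i=(\upsilon_i\cos\theta_i,\ \upsilon_i\sin\theta_i,\ \omega_i),\qquad \dot z_i=B_i\tau_i+d_i(t),\qquad |\tau_i|\le1. \tag{1}$$
The constant matrix $B_i\in\mathbb R^{2\times p}$ and the measurable disturbance $d_i$ are unknown. The constraint bounds the sum of the squared torques, as a shared limit on resistive power does. The leader, with index $r$, has the same kinematics.

**Assumption 2.** The leader's velocity is Lipschitz, with known bounds $|\upsilon_r|\le\bar\upsilon$, $|\omega_r|\le\bar\omega$, $|\dot\upsilon_r|\le\gamma_1$ and $|\dot\omega_r|\le\gamma_2$. It does not tend to zero.

**Assumption 3.** The singular values of $B_i$ lie in a known interval $[\sigma,\kappa\sigma]$, $\sigma>0$. For a given slack $\eta\in(0,1]$, we have $a-d_i(t)\in B_i\mathbb B$ for all $t$ and all accelerations $a$ with $|a_l|\le\gamma_l+3\eta$, $l=1,2$.

The formation objective is
$$P_r-P_i\to(\Delta x_i,\Delta y_i,0). \tag{2}$$

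The central problem lies in the dynamic loop. For a command $z^c$ that starts at the robot's velocity, the error $s=z-z^c$ obeys
$$\dot s=B(\tau+\delta(t)),\qquad s(0)=0,\qquad |\tau|\le1,\qquad |\delta|\le1-\varepsilon, \tag{3}$$
where $B\delta=d-\dot z^c$. We call $\varepsilon\in[0,1/2]$ the *reserve*. The case $\varepsilon=0$ says only that the command is feasible.

We study (3) with $s\in\mathbb R^m$. Let $\mathcal B(m,p,\kappa)$ be the set of $m\times p$ matrices whose $m$ singular values lie in $[1,\kappa]$. A *controller* holds a torque $\tau_k$ on $[kh,(k+1)h)$, chosen deterministically from the samples $s_0,\dots,s_k$. The minimax error is
$$\mathcal E(m,p,\kappa,\varepsilon)=\inf_{\text{controllers}}\ \sup_{B\in\mathcal B(m,p,\kappa),\ \delta,\ t}\ |s(t)|/h .$$
By scaling we take $h=1$, except in Section III-E. If $B$ is known, the pseudoinverse law $\tau_k=-B^+s_k$ is admissible and gives $|s|\le\kappa$, even for $\varepsilon=0$.

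Write $y_k=s_{k+1}-s_k$, so that $|y_k|\le2\kappa$. A matrix $B$ *explains* $(\tau,y)$ with reserve $\varepsilon$ if
$$y\in B\big(\tau+(1-\varepsilon)\mathbb B\big). \tag{4}$$
The true matrix explains every step. Conversely, any sequence explained by one matrix is produced by a piecewise constant disturbance. In a lower bound, we may therefore answer the controller first and choose $B$ afterwards.

## III. Formation Protocol Design

The first two subsections adapt the outer loops of [1] so that the command has a bounded derivative. They use the sign estimator of [13] and a normalization in the spirit of [14]. The learning controllers follow.

### A. Distributed Estimator Design

With $\upsilon_{ir}(0)=\omega_{ir}(0)=0$ and solutions in Filippov's sense, let
$$\begin{aligned}
\dot\upsilon_{ir}&=-(\gamma_1+\eta)\operatorname{sgn}e_i(\upsilon),\qquad \dot\omega_{ir}=-(\gamma_2+\eta)\operatorname{sgn}e_i(\omega),\\
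\dot P_{ir}&=(\upsilon_{ir}\cos\theta_{ir},\ \upsilon_{ir}\sin\theta_{ir},\ \omega_{ir})-\tanh e_i(P).
\end{aligned}\tag{5}$$

**Lemma 2.** Under Assumptions 1 and 2, $|\upsilon_{ir}|\le\bar\upsilon$ and $|\omega_{ir}|\le\bar\omega$. These estimates are exact after a finite time, and $P_{ir}-P_r\to0$ exponentially.

*Proof.* For $e=e(\upsilon)$, the derivative of $\frac12e^TH^{-1}e$ is at most $-\eta\sum_i|e_i|$. This gives finite-time convergence.

Suppose $\max_i\upsilon_{ir}>\bar\upsilon$. Some maximizer is adjacent to a nonmaximizer or to the leader, so it has $e_i>0$ and is decreasing. At almost every time, all maximizers have the same derivative as the maximum. Hence the maximum cannot exceed $\bar\upsilon$. The minimum and the estimates $\omega_{ir}$ are treated alike.

Each posture error vector obeys $\dot\xi=-\tanh(H\xi)+w$. The function $\Phi=(\xi^TH\xi)^{1/2}$ satisfies $\dot\Phi\le C|w|$. If $w$ decays exponentially, then $\xi$ is bounded, and so $\dot\Phi\le-c\Phi+C|w|$. Apply this first to the headings and then to the positions. ∎

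### B. Bioinspired Backstepping Controller Design

Let $(\tilde x,\tilde y,\tilde\theta)$ be $P_{ir}-P_i-(\Delta x_i,\Delta y_i,0)$ in the body frame of robot $i$. Then
$$\begin{aligned}
\dot{\tilde x}&=\omega_i\tilde y-\upsilon_i+\upsilon_{ir}\cos\tilde\theta+\Omega_1,\\
\dot{\tilde y}&=-\omega_i\tilde x+\upsilon_{ir}\sin\tilde\theta+\Omega_2,\qquad
\dot{\tilde\theta}=\omega_{ir}-\omega_i+\Omega_3,
\end{aligned}\tag{6}$$
where $\Omega$ is a rotation of $-\tanh e_i(P)$. Put $N=(1+\tilde x^2+\tilde y^2)^{1/2}$ and
$$U_1=\frac{\tilde x}{N},\qquad U_2=\tanh\tilde\theta,\qquad \psi=\frac{\tilde x(\cos\tilde\theta-1)+\tilde y\sin\tilde\theta}{N\tanh\tilde\theta},$$
with $\psi$ extended continuously to $\tilde\theta=0$. Two shunting neurons generate the command:
$$\begin{aligned}
\dot V_l&=-(1+|U_l|)V_l+U_l,\qquad V_l(0)=0,\\
\upsilon^c&=\upsilon_{ir}+k_1V_1,\qquad \omega^c=\omega_{ir}+k_1(V_2+\upsilon_{ir}\psi).
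\end{aligned}\tag{7}$$

**Lemma 3.** There is $k_1>0$, depending only on $\bar\upsilon,\bar\omega,\gamma_1,\eta$, such that $z^c(0)=0$, $|\upsilon^c|\le\bar\upsilon+\eta$ and $|\omega^c|\le\bar\omega+\eta$. Moreover, $|\dot z^c_l|\le\gamma_l+2\eta$ while $|z_i-z^c|\le\eta$.

*Proof.* The quantities $V_l$, $\dot V_l$ and $\psi$ are bounded by absolute constants, which gives the first claims. If $|z_i-z^c|\le\eta$, then (6) bounds the derivatives of $\tilde x/N$, $\tilde y/N$ and $\tilde\theta$ independently of the posture. The functions $(\cos\theta-1)/\tanh\theta$ and $\sin\theta/\tanh\theta$ are bounded with bounded derivatives. Thus the corrections in (7) have derivatives $O(k_1)$. ∎

### C. Learning Based Robust Controller Design for Square Plants

Let $p=m$. This includes the two-wheeled robot. For a unit torque, (4) reads $|B^{-1}y-\tau|\le1-\varepsilon$. Squaring shows that $W^*=2\kappa^2B^{-1}$ satisfies
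$$\langle W^*y,\tau\rangle\ge|y|^2+\kappa^2\varepsilon. \tag{8}$$
Each observation is thus a linear constraint on $W^*$, which lies in the convex set $K_0=\{W:\|W\|\le2\kappa^2\}$.

For a compact convex $K\subset\mathbb R^d$, let $h_K$ be its support function. Put $w(K)=\mathbb E\,h_K(g)\ge0$, where $g$ is standard Gaussian. This potential and the rate in the next lemma come from nested convex body chasing [15]. We give a direct proof of the form needed here.

**Lemma 4.** Every nonempty compact convex $K\subset\mathbb R^d$ contains a point $x_K$ such that, for every half-space $S=\{x:\langle v,x\rangle\ge b\}$ meeting $K$, with $|v|=1$,
$$b-\langle v,x_K\rangle\le2e(1+T)\,\big(w(K)-w(K\cap S)\big),\qquad T=\sqrt{2\log(d+1)}.$$

*Proof.* Let $x(g)=\nabla h_K(g)\in K$, which is defined almost everywhere, and let $F(g)=(b-\langle v,x(g)\rangle)_+$. For $\lambda\ge0$ we have $h_{K\cap S}(g)\le h_K(g+\lambda v)-\lambda b$. Since $h_K$ is convex, optimizing over $\lambda$ gives
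$$h_K(g)-h_{K\cap S}(g)\ge\int_0^\infty F(g+uv)\,du .$$
Take expectations and shift the Gaussian:
$$w(K)-w(K\cap S)\ge\mathbb E\Big[F(g)\int_0^\infty e^{u\langle g,v\rangle-u^2/2}du\Big]\ge\frac{\mathbb E\big[F(g)\mathbf 1_{\langle g,v\rangle\ge-T}\big]}{e(1+T)}.$$
The last step keeps only $u\le1/(1+T)$.

By Helly's theorem, it suffices to treat $d+1$ half-spaces. The event that $\langle g,v_i\rangle\ge-T$ for all their normals has probability at least $1/2$. The conditional mean of $x(g)$ on this event lies in $K$ and satisfies all $d+1$ inequalities. ∎

The controller stores $W\in K_0$ and applies a unit torque with
$$W^T\tau_k=-\lambda\,s_k/|s_k|,\qquad \lambda\ge0. \tag{9}$$
If $W$ is invertible, this is the normalization of $-W^{-T}s_k$. Otherwise take a unit vector in $\ker W^T$. If $s_k=0$, take any unit torque.

A step is a *mistake* if $\langle Wy_k,\tau_k\rangle<|y_k|^2/4$. Learning occurs only at mistakes, in two phases.

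*Phase 1.* Start from $W=0$. At a mistake, replace $W$ by the Euclidean projection of $W+\tau_ky_k^T$ onto $K_0$. The phase ends when the sum of $|y_k|$ over mistakes exceeds $\Sigma=\kappa^2m^{3/2}\sqrt{\log2m}$.

*Phase 2.* Start from $K=K_0$ and use $W=x_K$. At a mistake, intersect $K$ with $\{W':\langle W'y_k,\tau_k\rangle\ge|y_k|^2\}$.

**Remark 1.** Singular estimates are harmless in (9). By comparison, suppose the law of [1] slides on $\dot\upsilon=a\tau+d$ with a constant command and a constant $d\ne0$. The equivalent torque is $-d/a$, and its gain estimate obeys $\ddot{\hat a}+k_5\dot{\hat a}+k_4(d/a)^2\hat a=0$. Hence $\hat a$ reaches or tends to zero, and the demanded amplitude, proportional to $1/\hat a$, is unbounded.

**Theorem 1.** The controller above does not use $\varepsilon$. For every $B\in\mathcal B(m,m,\kappa)$ and $\varepsilon\in[0,1/2]$, it gives
$$\sup_t|s(t)|\le C\min\Big\{\frac{\kappa^3m}{\sqrt\varepsilon},\ \kappa^2m^{3/2}\sqrt{\log2m}\Big\},$$
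where $C$ is absolute and the first entry is infinite for $\varepsilon=0$.

*Proof.* Suppose a step is not a mistake and $|s_k|\ge4\kappa^2$. By (9), $-\lambda\langle s_k,y_k\rangle\ge|s_k||y_k|^2/4$, and $\lambda\le2\kappa^2$. Hence $2\langle s_k,y_k\rangle+|y_k|^2\le0$, so $|s_{k+1}|\le|s_k|$. It follows that
$$\sup_t|s(t)|\le4\kappa^2+4\kappa+\sum_{\text{mistakes}}|y_k|. \tag{10}$$

In Phase 1, (8) shows that a mistake lowers $|W-W^*|^2$ by at least
$$\tfrac12|y_k|^2+2\kappa^2\varepsilon\ge2\kappa\sqrt\varepsilon\,|y_k| .$$
Since $|W^*|^2\le4\kappa^4m$, this phase contributes at most $2\kappa^3m/\sqrt\varepsilon$ to the sum. It also contributes at most $\Sigma+2\kappa$.

Phase 2 therefore occurs only if $\Sigma\le2\kappa^3m/\sqrt\varepsilon$. By (8), $K$ always contains $W^*$. At a mistake, $W$ is at distance at least $3|y_k|/4$ from the new half-space. Lemma 4 with $d=m^2$ bounds the contribution of this phase by $C\sqrt{\log2m}\,w(K_0)$. The support function of $K_0$ is $2\kappa^2$ times the nuclear norm, so $w(K_0)\le2\kappa^2m^{3/2}$. The contribution is at most $C\Sigma$, and (10) gives the result. ∎

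### D. Learning Based Robust Controller Design for Three Motors

Now let $\mathcal B=\mathcal B(2,3,\kappa)$ and $\varepsilon=0$. Constants in this subsection depend only on $\kappa$. Part of the torque may be lost in the unknown kernel of $B$, so (8) is unavailable.

We replace $w$ by a potential for nonconvex sets. It is a multiscale version of the perturbed leader construction [16].

**Lemma 5.** To each nonempty compact $K\subset\mathcal B$ one can assign a number $\Psi(K)\in[0,C]$ and a probability measure $\mu_K$ on $K$ such that, for nonempty compact $K'\subset K$ and $t>0$,
$$\Psi(K)-\Psi(K')\ge c\,t^{0.1}\,\mu_K\{B:\operatorname{dist}(B,K')\ge t\}.$$

*Proof.* Enclose $\mathcal B$ in a cube in $\mathbb R^6$. Give its closed dyadic subcubes $Q$ independent exponential variables $\xi_Q$ of mean one. A *branch* of $K$ is a nested sequence $(Q_j)$ of cubes meeting $K$, one at each level. Its score is $\sum_j2^{-j/10}\xi_{Q_j}$.

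The largest variable at level $j$ has mean at most $1+6j\log2$. Almost surely, therefore, the scores converge uniformly and a best branch exists. It is almost surely unique, because the variables have densities. Let $\Psi(K)\le C$ be its expected score, and let $\mu_K$ be the law of its limit point. Clearly the best score for $K'$ is at most that for $K$.

We may assume $t\le\operatorname{diam}\mathcal B$. Take the first level $j$ whose cubes have diameter less than $t$. Let $Q$ be a cube of this level that meets $K$ and misses $K'$. Let $Z_Q$ be the best score of a branch of $K$ through $Q$, minus the best score of one avoiding $Q$. When $Z_Q>0$, passing to $K'$ lowers the best score by at least $Z_Q$.

Given the other variables, $Z_Q=2^{-j/10}(\xi_Q-b)$ for a fixed real $b$. Since $\mathbb E(\xi_Q-b)_+\ge\mathbb P(\xi_Q>b)$, we get $\mathbb E(Z_Q)_+\ge2^{-j/10}\mathbb P(Z_Q>0)$. The events $Z_Q>0$ are disjoint. They cover the event that the limit point is at distance at least $t$ from $K'$. Summing over $Q$ proves the claim. ∎

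Put $\Delta_B(\tau,y)=\operatorname{dist}(y,B(\tau+\mathbb B))$. This is $2$-Lipschitz in $B$, and it vanishes exactly when $B$ explains $(\tau,y)$. The next lemma finds one torque for which every harmful response, of any size, refutes enough matrices.

**Lemma 6.** There are $\gamma,c>0$ with the following property. For every probability measure $\mu$ on $\mathcal B$ and orthonormal basis $e,f$ of $\mathbb R^2$, there is a unit $\tau$ such that
$$\mu\{B:\Delta_B(\tau,y)\ge\ell/4\}\ge c\,\ell^{0.9}$$
whenever $y=y_1e+y_2f$ satisfies $|y|\le2\kappa$ and $\ell:=y_1+\gamma y_2^2>0$.

*Proof.* *Step 1: points and lines.* Choose a ball $\mathcal N\subset\mathcal B$ of small radius $r_0(\kappa)$ with $\mu(\mathcal N)\ge c$, and let $B_0$ be its center. Choose orthonormal torque coordinates in which
$$-B_0^Te=(0,0,a),\qquad -B_0^Tf=(a',0,a''),\qquad a,a'\in[1,\kappa],\quad |a''|\le\kappa .$$
For $B\in\mathcal N$ and $|u|\le1/(2\kappa)$, the vector $-B^T(e+uf)$ is a positive multiple of $(q_B(u),1)$. If $r_0$ is small, $q_B(u)$ moves along a line $L_B$ of slope $|\beta_B|\le1$. Its first coordinate has derivative in an interval $[c,C]$ independent of $r_0$.

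Write $q_B(0)=(X_B,Y_B)$, which is $O(r_0)$. Let $\tau_B$ be the unit vector along $(X_B,Y_B,1)$. For $B,B'\in\mathcal N$, the vertical distance from $q_B(0)$ to $L_{B'}$ is
$$\rho=|Y_B-Y_{B'}-\beta_{B'}(X_B-X_{B'})| .$$
It equals $|q_B(0)-q_{B'}(u)|$ for some $u=\lambda(X_B-X_{B'})$ with $\lambda\in[c,C]$.

For unit $\tau$ and $\xi\ne0$, the support function of $B'(\tau+\mathbb B)$ gives
$$|\xi|\,\Delta_{B'}(\tau,y)\ge\langle\xi,y\rangle-\tfrac12|B'^T\xi|\,\Big|\tau+\frac{B'^T\xi}{|B'^T\xi|}\Big|^2 .$$
Take $\tau=\tau_B$ and $\xi=e+(u+2\gamma y_2)f$. For small $\gamma$ and $r_0$, the parameter stays in the allowed range and $|\xi|\le2$. Normalization is $1$-Lipschitz outside the unit ball, so the last norm is at most $\rho+C\gamma|y_2|$. Choosing $\gamma$ with $2\kappa C^2\gamma\le1$ yields
$$2\Delta_{B'}(\tau_B,y)\ge\ell+uy_2-2\kappa\rho^2. \tag{11}$$

*Step 2: one matrix for all scales.* We claim that some $B\in\mathcal N$ has the following property. For every $\theta\in\{1,\frac12,\frac14,\dots\}$, each of the three sets
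$$\begin{aligned}
S_0&=\{B'\in\mathcal N:\ |X_B-X_{B'}|\le\theta^{1/2},\ \rho\le2\theta\},\\
S_\pm&=\{B'\in\mathcal N:\ \pm(X_B-X_{B'})\ge0,\ \rho\le\theta+\theta^{3/4}|X_B-X_{B'}|\}
\end{aligned}$$
has mass at least $\zeta=c_1\theta^{1.8}$.

For $S_\pm$, round $\beta_B$ down to a multiple $\bar\beta$ of $\theta^{3/4}$. Classify the matrices by $\bar\beta$ and $\lfloor(Y_B-\bar\beta X_B)/\theta\rfloor$. There are at most $C\theta^{-7/4}$ classes, and two matrices in one class satisfy the required bound on $\rho$. In a class, the matrices with less than $\zeta$ of its mass weakly to their left, in the order of $X$, have total mass at most $\zeta$. The same holds on the right. So the requirement on $S_\pm$ fails on a set of mass at most $C\zeta\theta^{-7/4}$.

For $S_0$, classify $q_B(0)$ by squares of side $\theta^{1/2}$. There are at most $C/\theta$ squares. By Lemma 1 with $\alpha=0.65$, any $n=\lceil C\theta^{-0.77}\rceil$ matrices in one square include an ordered pair with $\rho\le2\theta$.

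Suppose the failing matrices in a square have mass $b>4n\zeta$. Draw $2n$ of them independently from the normalized measure. The expected number of ordered pairs with $\rho\le2\theta$ is at most $4n^2\zeta/b<n$. For some draw, deleting one member of each such pair leaves at least $n$ matrices and no such pair, a contradiction. So the requirement on $S_0$ fails on a set of mass at most $C\zeta\theta^{-1.77}$.

The total failing mass is at most $Cc_1\sum_\theta\theta^{0.03}$. This is less than $\mu(\mathcal N)$ for small $c_1$, which proves the claim.

*Step 3: the torque.* Take $\tau=\tau_B$ for this $B$. Given $y$, let $\theta\le1$ be the largest dyadic number with $C_2\theta^2\le\ell$, where $C_2$ is large. Since $\ell$ is bounded, $\theta^2\ge c\ell$.

If $|y_2|\le\theta^{3/2}$, then $|uy_2|+2\kappa\rho^2\le C\theta^2$ on $S_0$. If $\pm y_2>\theta^{3/2}$, then on $S_\pm$
$$2\kappa\rho^2\le4\kappa\theta^2+4\kappa\theta^{3/2}(X_B-X_{B'})^2\le4\kappa\theta^2+uy_2,$$
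because $|X_B-X_{B'}|=O(r_0)$. In each case, (11) gives $\Delta_{B'}\ge\ell/4$ on a set of mass at least $c_1\theta^{1.8}\ge c\ell^{0.9}$. ∎

The controller keeps the set $K_k\subset\mathcal B$ of matrices that explain all past steps. It applies the torque of Lemma 6 with $\mu=\mu_{K_k}$ and $e=s_k/|s_k|$, taking any unit $e$ if $s_k=0$.

**Theorem 2.** For every $\kappa\ge1$, $\mathcal E(2,3,\kappa,0)<\infty$.

*Proof.* The sets $K_k$ are compact and contain the true matrix. Let $\ell_k$ be the value of $\ell$ at step $k$. If $\ell_k>0$, the matrices supplied by Lemma 6 are at distance at least $\ell_k/8$ from $K_{k+1}$. Lemma 5 gives
$$\Psi(K_k)-\Psi(K_{k+1})\ge c\,\ell_k^{0.1}\ell_k^{0.9}=c\,\ell_k .$$
Hence $\sum_k(\ell_k)_+\le C$. If $|s_k|\ge2\kappa+1/\gamma$, then, in the basis of step $k$,
$$|s_{k+1}|=\big((|s_k|+y_1)^2+y_2^2\big)^{1/2}\le|s_k|+\ell_k .$$
Thus $|s(t)|\le6\kappa+1/\gamma+C$ for all $t$. ∎

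### E. Stability Analysis

Let $p\in\{2,3\}$, and let $E$ be the zero-reserve bound from Theorem 1 or 2. Put $s=z_i-z^c$. On each interval $[j,j+1]$, robot $i$ restarts its learning controller on the signal
$$\sigma^{-1}\big(s(t)-(j+1-t)s(j)\big). \tag{12}$$
Its sampling period $h_j$ is the reciprocal of an integer, with $\sigma Eh_j\le\eta2^{-j-1}$.

**Theorem 3.** Let Assumptions 1–3 hold, and let the robots have two or three motors and start at rest in arbitrary postures. The protocol (5), (7), (12) achieves (2). At all times, $|\tau_i|\le1$, $|\upsilon_i|\le\bar\upsilon+2\eta$ and $|\omega_i|\le\bar\omega+2\eta$.

*Proof.* *Step 1: dynamic loop.* While $|s|\le\eta$, Lemma 3 shows that $a=\dot z^c-s(j)$ satisfies $|a_l|\le\gamma_l+3\eta$. The signal (12) starts at zero and has derivative $\sigma^{-1}(B_i\tau_i+d_i-a)$. By Assumption 3, it obeys (3) with $\varepsilon=0$. Therefore
$$|s(t)-(j+1-t)s(j)|\le\eta2^{-j-1}.$$
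Starting from $s(0)=0$, induction gives $|s|\le3\eta/4$ and $|s|\le\eta2^{1-j}$ on $[j,j+1]$. Thus $|s|$ never reaches $\eta$, the velocity limits hold, and $s$ decays exponentially.

*Step 2: kinematic loop.* Let
$$V=N+k_1^{-1}\log\cosh\tilde\theta+\tfrac12k_1V_1^2+\tfrac12V_2^2 .$$
The cross terms cancel by (6) and (7), leaving
$$\dot V\le-k_1V_1^2-V_2^2+C(|s|+|\Omega|).$$
The last term is integrable. So $V$ is bounded and converges, and $V_1,V_2\in L^2$.The right sides of (6) and of the neuron equations are Lipschitz in time. Barbalat's lemma gives $V_l\to0$ and then $\dot V_l\to0$, so $\tilde x,\tilde\theta\to0$. It next gives $\dot{\tilde\theta}\to0$ and $\dot{\tilde x}\to0$, whence $\upsilon_r\tilde y\to0$ and $\omega_r\tilde y\to0$. Since $V$ converges, $|\tilde y|$ has a limit. Assumption 2 forces this limit to be zero. ∎

## IV. Limits of Performance

The bounds in this section hold for all controllers. Note first that $\mathcal E\ge1/2$, since opposite disturbances of norm $1/2$ are allowed in the first step.

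### A. Square Plants

**Theorem 4.** For each $\kappa>1$ there is $c_\kappa>0$ such that, for all $m\ge1$ and $\varepsilon\in[0,1/2]$,
$$\mathcal E(m,m,\kappa,\varepsilon)\ge\frac{c_\kappa\,m}{\sqrt{\varepsilon+\log(2m)/m}} .$$

*Proof.* Put $\vartheta=\varepsilon+\log(2m)/m$, and let $e_m$ be the last coordinate vector. For $m-1$ steps we can define $B$ successively as an isometry from the span of the torques into $e_m^\perp$, and answer $B\tau_k+e_m/2$. This isometry extends to an orthogonal matrix. Hence $\mathcal E\ge\max(1,m-1)/2\ge m/4$, which suffices unless $\vartheta$ is small in terms of $\kappa$.

Let $\Lambda=\Lambda(\kappa)$ be large, and set
$$n=\lceil\Lambda\vartheta m\rceil,\qquad q=\lfloor(m-1)/2\rfloor,\qquad N=\lfloor q^2/(2n)\rfloor .$$
For small $\vartheta$, $m$ is large and $n\le q/4$. Draw an $m\times q$ standard Gaussian matrix $G$ with columns $g_j$. Keep subspaces $L_1,\dots,L_q\subset\mathbb R^m$, initially zero, and a matrix $F$ with orthonormal columns, initially empty.

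At each of $N$ steps, write $\tau_k=|\tau_k|v_k$ with $|v_k|=1$, and define a unit vector $\xi_k$ as follows.

(a) If at least $n$ indices have $\operatorname{dist}(v_k,L_j)\ge1/4$, choose $n$ of them and adjoin $v_k$ to those $L_j$. Let $\xi_k$ be proportional to the vector with entries $\langle g_j,v_k\rangle$ at these indices and zeros elsewhere.

(b) Otherwise, if $|F^Tv_k|<1/4$, append to $F$ the normalized component of $v_k$ orthogonal to its columns. Now $|F^Tv_k|\ge1/4$ in either case. Let $\xi_k$ be the normalization of $F^Tv_k$, placed in coordinates $q+1,q+2,\dots$.

The answer is $y_k=t(\xi_k+e_m)$, where
$$\nu=\frac{\sqrt{n/m}}{85},\qquad \gamma=\frac{\kappa-1}{\kappa+1},\qquad t=\frac{\gamma\nu}{8}.$$

An appended column is within $0.26$ of $v_k$, hence within $0.51$ of at least $3q/4$ of the subspaces. Its squared projections onto the $L_j$ sum to at least $q/2$. Since $\sum_j\dim L_j\le q^2/2$, Bessel's inequality shows that $F$ has at most $q$ columns. In particular, $\xi_k\perp e_m$.

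The past depends on $g_j$ only through its projection onto $L_j$. In case (a), the $n$ entries are therefore conditionally independent Gaussians with variances at least $1/16$. Bounding their density shows that their norm is below $\sqrt n/20$ with probability at most $(\sqrt e/5)^n\le e^{-n}$. Also, $\|G\|\le3\sqrt m$ except with probability $e^{-m/2}$. Since $n\ge\Lambda\log2m$, we can fix a $G$ for which none of these failures occurs.

Pad the final $F$ with zero columns and put $A'=[\,G/(3\sqrt m),\ F\,]/\sqrt2\in\mathbb R^{m\times m}$. Then $\|A'\|\le1$ and $\langle A'\xi_k,v_k\rangle\ge\nu$ for every $k$.

A Haar orthogonal matrix $Q$ satisfies $|\langle Q(\xi_k+e_m),v_k\rangle|\le\gamma\nu/2$ for all $k$, except with probability $2Ne^{-m\gamma^2\nu^2/16}$. For large $\Lambda$ this is less than one, and also $t^2\ge\varepsilon$. Fix such a $Q$ and put
$$A=(Q+\gamma A')/(1+\gamma).$$
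Its singular values lie in $[1/\kappa,1]$. Moreover, $\langle Ay_k,v_k\rangle\ge2t^2$ and $|Ay_k|^2\le2t^2$. Therefore
$$|Ay_k-v_k|^2\le1-2t^2\le(1-\varepsilon)^2,\qquad |Ay_k|\le1-\varepsilon .$$
By convexity, $|Ay_k-\tau_k|\le1-\varepsilon$. Thus $B=A^{-1}$ explains every answer, and $|s_N|\ge Nt\ge c_\kappa m/\sqrt\vartheta$. ∎

### B. Four or More Motors

The lower bound uses many lines that stay apart between their marked points. Related self-similar configurations appear in the work of Antonelli and Young on vertical curves [17], and of Logunov and Zakharov on point-line distances [18].

A *piece* is a triple $(X,\beta,J)$, where $J$ is a closed interval. Its *strip* is the union of the lines of slope $\beta$ through $\{X\}\times J$. Distances between strips are measured vertically.

**Lemma 7.** Let $M=10^4$ and $k\ge1$. There is a finite family of pieces with $X\in[0,1]$, $|\beta|\le1$, $J\subset[-1,1]$ and $|J|=0.09M^{-2k}$, whose lengths $|J|$ sum to $0.09\cdot1.28^k$. Any two of its strips are at least $g=M^{-2k-1}$ apart on the closed interval between their abscissas $X$.

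*Proof.* In the unit square, take the eight pieces
$$\big(0,\ -i/10,\ [i/10,\ i/10+0.09]\big),\qquad i=0,\dots,7,$$
and their reflections through the center. Over $[0,1]$, all sixteen strips stay in the square. The first eight lie below $0.79-0.7x$, and the others lie above $0.91-0.7x$. Hence any two are at least $0.01$ apart between their abscissas.

Level zero consists of $(0,0,[0,0.09])$. In the strip of a piece of level $j-1$, over $[X,X+M^{-j}]$, place $0.08M^2$ parallelograms of height $M^{-2j}$ with gaps $0.01M^{-2j}$. Map the sixteen pieces affinely into each parallelogram, keeping vertical lines vertical. This defines level $j$ and multiplies the total length by $1.28$.

Take two pieces of level $k$ whose ancestors first differ at level $j$. These ancestors are at least $0.01M^{-2j}$ apart between their abscissas, and their slopes differ by at most $M^{-j}$. Later levels move each abscissa by at most $2M^{-j-1}$, which costs at most $2M^{-2j-1}$ of the gap.

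All the abscissas involved lie in a window of length $2M^{-j}$. On this window, a line of level $i>j$ stays within $2M^{-j-i}$ of a line of its parent. These deviations cost at most $8M^{-2j-1}$ in total. A gap of at least $0.009M^{-2j}\ge g$ remains. ∎

**Theorem 5.** Let $m\ge2$ and $p\ge m+2$.

(i) There is an absolute $c>0$ with $\mathcal E(m,p,1,\varepsilon)\ge c\,\varepsilon^{-1/1000}$ for $0<\varepsilon\le1/2$.

(ii) For every controller, there are $B\in\mathcal B(m,p,1)$ and a disturbance with $|\delta|\le1$ for which $s$ is unbounded.

*Proof.* It suffices to treat $(m,p)=(2,4)$. The other cases follow by adding an undisturbed identity block and zero columns.

*Step 1: candidates.* Take $k$ large in Lemma 7 and put $\theta=g^4$. For each piece and each $Y\in(J\times[0,1])\cap\theta\mathbb Z^2$, let
$$w_1=(X,Y_1,Y_2,1),\qquad w_2=(1,\beta,0,0).$$
The rows $b_1,b_2$ of the candidate $B$ are the Gram–Schmidt orthonormalization of $w_1,w_2$. There are at least $c\,1.28^k\theta^{-2}$ candidates.

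For a torque $\tau=(\tau_1,\dots,\tau_4)$, write
$$\tau=\tau_4w_1+Dw_2+(0,\varrho_1,\varrho_2,0),\qquad D=\tau_1-X\tau_4 .$$
The linear map $\tau\mapsto\varrho$ is uniformly bounded and vanishes on the row space. Hence $1-|B\tau|^2\ge1-|\tau|^2+c|\varrho|^2$. Also, $|\langle b_2,\tau\rangle-aD|\le|\varrho|$, where $a=\langle b_2,w_2\rangle\in[c,C]$.

We always answer $y=(\ell,t)$, where $\ell=c_1g^8$ with $c_1$ small, and $t=\pm g^6$. Expand $|y-B\tau|^2$ and absorb $2|t||\varrho|$ by Young's inequality. Since $t^2=o(\ell)$, we obtain for large $k$
$$1-|y-B\tau|^2\ge\Gamma-4\ell,\qquad \Gamma=1-|\tau|^2+c|\varrho|^2+2atD .$$
Thus $B$ explains the answer with reserve $\ell$ whenever $\Gamma\ge6\ell$.

*Step 2: the sign of $t$.* We show that some sign gives $\Gamma\ge6\ell$ for all candidates but at most one. Since $\Gamma$ is unchanged by $(\tau,t)\mapsto(-\tau,-t)$, assume $\tau_4\ge0$. Let $c_0$ be a small absolute constant.

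Suppose $\tau_4\le c_0$. If $|\tau_1|\ge2c_0$, give $t$ the sign of $\tau_1$. Then $tD\ge c_0g^6$ for every candidate. Otherwise $|\tau|\le Cc_0+|\varrho|$, so $1-|\tau|^2+c|\varrho|^2$ is bounded below by a positive constant. In both cases every candidate survives.

Suppose $\tau_4>c_0$, and put $x=\tau_1/\tau_4$. The vertical distance from the point $(x,\tau_2/\tau_4)$ to a candidate's line is $|\varrho_1|/\tau_4$. Call a piece *near* if its strip is within $g/3$ of this point. Candidates in the other pieces have $\Gamma\ge cg^2-Cg^6\ge6\ell$.

By Lemma 7, $x$ cannot lie between the abscissas of two near pieces. So one sign gives $tD\ge0$ for all near pieces, and we choose it. In a near piece with $|x-X|\ge g/10$, we then have $\Gamma\ge cg^7\ge6\ell$.

A near piece with $|x-X|<g/10$ is the only near piece. Indeed, another would be within $2g/3+g/5<g$ of it at the abscissa $X$. Within this piece, the vectors $\varrho$ of distinct candidates differ by at least $c_0\theta$. All but at most one therefore have $\Gamma\ge c\,c_0^2\theta^2/4\ge6\ell$, provided $c_1$ is small.

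*Step 3: accumulation.* Each step raises the first coordinate of $s$ by $\ell=c_1\theta^2$ and eliminates at most one candidate. The error reaches $c\,1.28^k$ while some candidate still explains every answer. This holds whenever $\varepsilon\le c_1M^{-16k-8}$. Since $\log1.28/(16\log M)>1/1000$ and $\mathcal E\ge1/2$, part (i) follows.

For (ii), use only the descendants of one piece of level $j$, and restrict $Y_2$ to $[0,M^{-j}]$. These candidates form a set of diameter $O(M^{-j})$, and the increase they permit still tends to infinity with $k$. After an orthogonal change of torque coordinates, they lie in any prescribed nonempty open subset of $\mathcal B(2,4,1)$.

Thus, within any such subset, a finite round of answers raises the first coordinate by at least one. A surviving candidate has positive reserve, so a neighborhood of it explains the round with reserve zero. Repeat inside a smaller neighborhood. By compactness, one matrix explains all the rounds, and the error is unbounded. ∎

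**Corollary 1.** Consider (3) with $m=2$, $p\ge2$ and $\varepsilon=0$. A controller that keeps $s$ bounded for every full-rank $B$ and every admissible disturbance exists if and only if $p\le3$. It needs no information about $B$.

*Proof.* Necessity is Theorem 5(ii). For sufficiency, work in stages $j=1,2,\dots$. In stage $j$, beginning at time $t_j$, apply the controller of Theorem 1 or 2 with $\kappa=4^j$ to $2^j(s-s(t_j))$. End the stage when a sample exceeds that controller's bound or its set $K$ becomes empty. A stage cannot end if the singular values of $B$ lie in $[2^{-j},2^j]$. Hence some stage lasts forever, and $s$ is bounded. ∎

## V. Conclusion

Under a Euclidean torque limit, whether a deterministic sampled controller needs a reserve for learning depends on the number of motors. A planar robot with two or three motors needs none. With four or more, the worst-case error diverges at least as a power of the inverse reserve. For square plants with singular values in a fixed nondegenerate interval, Theorems 1 and 4 determine the cost of learning up to logarithmic factors, and up to constants when $\varepsilon\ge\log(2m)/m$.

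For $m\ge2$, the only dimensions in which zero-reserve tracking remains undecided are $p=m+1$ with $m\ge3$. Separate limits on each motor, the logarithmic gap for square plants, and efficient implementations are also left open.
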